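# A sharp stepsize threshold for generalization of the contraction algorithm with two inertial extrapolations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction algorithm of Suantai, Cholamjiak, Inkrong and Kesornprom is designed to converge from any initial stepsize $\lambda_0$, without knowledge of the Lipschitz constant $L$ of the gradient. We ask whether it also *learns* without this knowledge. We consider unconstrained, unregularized training on $n$ samples with convex, Lipschitz, $L$-smooth losses, assuming that the population risk has a minimizer in a fixed ball. For every fixed admissible choice of parameters, we determine the order of the excess risk of the best iterate $x_k$, in the worst case over all dimensions. It is exactly $1/\log^2 n$ if $\lambda_0L<1$, and it stays above a positive constant if $\lambda_0L\ge1$. Gradient descent attains $O(n^{-1/2})$ on the same class. Both lower bounds hold in dimension $O(n)$, for every sample, and for all averages of the iterates.

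*Key words and phrases.* Contraction algorithm, inertial method, self-adaptive stepsize, stochastic convex optimization, overfitting.

## 1. Introduction

Let $H$ be a Euclidean space of arbitrary dimension, and let $\ell(\cdot\,;\zeta):H\to\mathbb R$ be a convex loss depending on a random example $\zeta$. The convex learning problem is

$$\min_{x\in H}F(x),\qquad F(x)=\mathbb E\,\ell(x;\zeta). \tag{1.1}$$

Only an independent sample $S=(\zeta_1,\dots,\zeta_n)$ is available, so an algorithm is applied to

$$F_S(x)=\frac1n\sum_{i=1}^n\ell(x;\zeta_i). \tag{1.2}$$

Its output $x$ is judged by the excess risk $F(x)-\min F$.

In 1997, He [9] studied projection and contraction methods, in which a trial step is followed by a correction of optimal length. In 2018, Zhang and Wang [17] used this correction for monotone inclusions. In 2024, Suantai et al. [15] combined it with two inertial terms and the stepsize rule of Hieu et al. [10], which does not use the Lipschitz constant. They established weak convergence, trained a classifier, and checked for overfitting by comparing training and validation curves.

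Convergence for (1.2) does not control (1.1). In 2016, Feldman [6] constructed empirical minimizers with constant excess risk in dimension $O(n)$. Gradient descent avoids them on smooth losses: the stability argument of Hardt et al. [8] gives expected excess risk $O(n^{-1/2})$ after about $\sqrt n$ steps of size $1/L$. For nonsmooth losses, gradient descent can overfit; see [1, 14, 11] and the recent work of Burla and Livni [5].

In 2021, Attia and Koren [2] proved that Nesterov's method is exponentially unstable on smooth convex losses. Instability alone gives no lower bound on risk. In 2023, Zhang et al. [18] gave upper bounds on the sensitivity of the extragradient method to its input. We know of no earlier excess risk bound, upper or lower, for the contraction algorithm.

We therefore ask: *does the algorithm of [15] generalize, and can it do so without knowing $L$?* For the problems described by Conditions (i)–(iii) below, and all large $n$, the answer has three parts.

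- If $\lambda_0L<1$, the excess risk after $\lceil\log^2n\rceil$ steps is $O(1/\log^2n)$ with high probability (Theorem 3.1).
- If $\lambda_0L\ge1$, there is a problem on which every iterate $x_k$ has excess risk at least a constant (Theorem 4.2).
- For every $\lambda_0$, there is a problem on which every iterate and every auxiliary point has excess risk at least $c/\log^2n$ (Theorem 4.3).

The threshold does not depend on the other parameters of the algorithm. It comes from the optimal step length, which ceases to be uniformly bounded at $\lambda_0L=1$, while the stepsize rule reacts one iteration too late.

Our examples borrow nearly orthogonal directions from [6], the storage of the sample in an iterate from [14, 11], and smooth convex interpolation from [16]. The comparison with a gradient flow follows the idea of the a posteriori estimates in [13]. One case of Lemma 3.5 is an analogue of the monotonicity of the extragradient residual [7].

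Section 2 collects tools, Section 3 proves the upper bound, and Section 4 constructs the two examples. Consequences appear in Section 5 and closing remarks in Section 6.

## 2. Preliminaries and lemmas

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. For a convex $L$-smooth $f$, put $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We use the following standard facts [3, 4].

(1) We have $B_f(x,y)+B_f(y,x)=\langle\nabla f(x)-\nabla f(y),x-y\rangle$ and

$$\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le B_f(x,y)\le\frac L2\|x-y\|^2. \tag{2.3}$$

(2) The Moreau envelope $m_\Lambda(x)=\min_z\{m(z)+\|x-z\|^2/(2\Lambda)\}$ of a finite convex function $m$ is convex and $1/\Lambda$-smooth. Moreover, $v=\nabla m_\Lambda(x)$ if and only if $v\in\partial m(x-\Lambda v)$.

(3) The gradient flow $X'=-\nabla f(X)$ is nonexpansive in its initial point. For every $z$,

$$f(X(\tau))-f(z)\le\frac{\|X(0)-z\|^2}{2\tau},\qquad \|X(\tau)-z\|\le\|X(0)-z\|+\tau\|\nabla f(z)\|. \tag{2.4}$$

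(4) For $a>0$, let $\chi_a(r)=\max_{0\le s\le1}\{sr-s^2/(2a)\}$. It vanishes for $r\le0$, equals $ar^2/2$ on $[0,1/a]$, and has slope one afterwards. For a nonempty closed convex set $\mathcal C$, both $\chi_a$ and $\chi_a(\operatorname{dist}(\cdot,\mathcal C))$ are convex, $1$-Lipschitz and $a$-smooth.

**Lemma 2.1** (cf. [16]). *Let $(x_i,f_i,g_i)_{i\in I}$ be any family with $\|g_i\|\le1$ and*

$$f_i-f_j-\langle g_j,x_i-x_j\rangle-\frac1{2L}\|g_i-g_j\|^2\ge0\qquad(i,j\in I). \tag{2.5}$$

*Then some convex, $1$-Lipschitz, $L$-smooth $\Psi$ satisfies $\Psi(x_i)=f_i$ and $\nabla\Psi(x_i)=g_i$ for all $i$.*

*Proof.* Let $m(x)=\sup_j\{f_j+\langle g_j,x-x_j\rangle+\|g_j\|^2/(2L)\}$. By (2.5), the index $i$ attains the supremum at $x_i-g_i/L$. Take $\Psi=m_{1/L}$. □

**Lemma 2.2.** *If the losses are differentiable and $G$-Lipschitz, then for fixed $x$ and $r>0$,*
$$\mathbb P\big(\|\nabla F_S(x)-\nabla F(x)\|>G/\sqrt n+r\big)\le e^{-nr^2/(2G^2)}.$$

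*Proof.* The norm has mean at most $G/\sqrt n$ and changes by at most $2G/n$ when one example changes. Apply the bounded differences inequality [12]. □

Let $\mathcal P_n$ be the set of probability vectors in $\mathbb R^{2n}$ whose entries are multiples of $1/n$.

**Lemma 2.3.** *There are $d=O(n)$ and unit vectors $v_p\in\mathbb R^d$, $p\in\mathcal P_n$, such that $1/16\le\langle v_p,v_{p'}\rangle\le1/8$ whenever $p\ne p'$.*

*Proof.* We have $|\mathcal P_n|\le8^n$. By Hoeffding's inequality and a union bound, there are normalized sign vectors $z_p$ in dimension $O(n)$ with $|\langle z_p,z_{p'}\rangle|\le1/32$. Put $v_p=(\sqrt{3/32},\sqrt{29/32}\,z_p)$. □

**Lemma 2.4.** *Let $\nu_k\ge0$ be summable, let $\Pi=\prod_k(1+\nu_k)$, and let $c_k\ge0$ be nondecreasing. Suppose that $a_k\ge0$ and $a_{k+1}\le c_k+\nu_k\max\{a_k,a_{k-1}\}$ for $k\ge j$. Then $a_{k+1}\le\Pi\max\{c_k,a_j,a_{j-1}\}$. If all $c_k=0$, then*
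$$\sum_{k>j}a_k\le\Pi\Big(\sum_k\nu_k\Big)\max\{a_j,a_{j-1}\}.$$

*Proof.* Induction gives the first bound with $\prod_{i=j}^k(1+\nu_i)$ in place of $\Pi$. Substituting it in the recursion gives the second. □

## 3. Main results

Fix $L,G,D>0$. A learning problem is *admissible* if it satisfies the following conditions.

**Condition (i)** Every loss is convex and $L$-smooth.

**Condition (ii)** Every loss is $G$-Lipschitz.

**Condition (iii)** $F$ is finite and has a minimizer $x^*$ with $\|x^*\|\le D$.

We study Algorithm 5.1 of [15] without a nonsmooth term, with the gradient as its single-valued operator. Its correction direction is then $\lambda_k\nabla f(y_k)$, so it takes the following form. For training, $f=F_S$.

**Algorithm 3.1** ([15]). *Fix $\gamma\in(0,2)$, $\mu\in(0,1)$, $\lambda_1=\lambda_0>0$ and nonnegative summable sequences $\{\eta_k\}$, $\{\delta_k\}$. Start from $x_{-1}=x_0=x_1=0$ and, for $k\ge1$, compute*

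$$\begin{aligned}
w_k&=x_k+\eta_k(x_k-x_{k-1})+\delta_k(x_{k-1}-x_{k-2}), & g_k&=\nabla f(w_k),\\
y_k&=w_k-\lambda_kg_k, & h_k&=\nabla f(y_k),\\
x_{k+1}&=w_k-s_kh_k, & s_k&=\gamma\beta_k\lambda_k,
\end{aligned} \tag{3.6}$$

*where*

$$\beta_k=\frac{\langle g_k,h_k\rangle}{\|h_k\|^2},\qquad \lambda_{k+1}=\min\Big\{\lambda_k,\frac{\mu\|w_k-y_k\|}{\|g_k-h_k\|}\Big\}. \tag{3.7}$$

*We set $\beta_k=1$ if $h_k=0$, and $\lambda_{k+1}=\lambda_k$ if $g_k=h_k$.*

Write $\nu_k=\eta_k+\delta_k$. Positive constants $c,C$ may depend on $L,G,D$, the parameters of the algorithm, and the number $\theta$ below. They never depend on $n$, the dimension, or the particular problem.

**Remark 3.1.** We always have $\min\{\lambda_0,\mu/L\}\le\lambda_{k+1}\le\lambda_k$ and $\|s_kh_k\|\le2\lambda_0\|g_k\|$. Suppose that $\lambda_kL\le\theta<1$. Drop the index and put $e=g-h$. Fact (1) gives $\|e\|^2\le\theta\langle e,g\rangle$, and hence

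$$\|e\|\le\theta\|g\|,\qquad \langle e,h\rangle\ge(1-\theta)\langle e,g\rangle\ge0,\qquad 1\le\beta\le\frac1{1-\theta}. \tag{3.8}$$

In particular, $c\le s_k\le C$.

The first lemma bounds the curvature met in one step by the decrease of a quantity comparable to the squared gradient.

**Lemma 3.5.** *Let $f$ be convex and $L$-smooth, and let $\theta<1$. There is a function $V$ such that $4\lambda_0^2\|\nabla f\|^2\le V\le C\|\nabla f\|^2$, $\sqrt V$ is $C$-Lipschitz, and, whenever $\lambda_kL\le\theta$,*

$$2s_k\max\{B_f(w_k,y_k),B_f(x_{k+1},y_k)\}\le V(w_k)-V(x_{k+1}). \tag{3.9}$$

*Proof.* Drop the index and write $x^+=x_{k+1}$, $B_0=B_f(w,y)$ and $B_+=B_f(x^+,y)$. We may multiply $V$ by a large constant at the end. It therefore suffices to find $V\asymp\|\nabla f\|^2$, with Lipschitz square root, that decreases by at least $c\max\{B_0,B_+\}$.

*Case $\gamma>1$.* Take $V=\|\nabla f\|^2$. Put $\sigma=\gamma\beta\ge\gamma$, $\Delta=g-\nabla f(x^+)$ and $\Delta'=h-\nabla f(x^+)$. Since $\Delta=e+\Delta'$ and $y-x^+=\lambda((\sigma-1)h-e)$, expansion gives

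$$\begin{aligned}V(w)-V(x^+)={}&2(\sigma-1)\langle e,h\rangle+\big[\|\Delta\|^2+2(2-\sigma)\langle\Delta,h\rangle\big]\\&+2\big[\lambda^{-1}\langle\Delta',y-x^+\rangle-\|\Delta'\|^2\big].\end{aligned}$$

By fact (1), the second bracket is at least $(1-\theta)B_+/\lambda$.

If $\sigma\le2$, the first bracket is nonnegative, because monotonicity gives $\langle\Delta,h\rangle\ge0$. If $\sigma>2$, the formula for the optimal step gives
$$(\sigma-2)\|h\|^2\le2(\beta-1)\|h\|^2=2\langle e,h\rangle.$$
The first bracket is then at least $-(\sigma-2)^2\|h\|^2\ge-2(\sigma-2)\langle e,h\rangle$.

In both cases, the first two terms sum to at least $2(\gamma-1)\langle e,h\rangle$. By (3.8), this is at least $2(\gamma-1)(1-\theta)B_0/\lambda$.

*Case $\gamma\le1$.* Take $V=f-f_\Lambda$, with $\Lambda>\lambda_0$ chosen below. Convexity and smoothness give
$$\frac{\|\nabla f\|^2}{2(L+1/\Lambda)}\le V\le\frac\Lambda2\|\nabla f\|^2.$$
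Also $\|\nabla V\|\le2\|\nabla f\|\le C\sqrt V$, so $\sqrt V$ is Lipschitz.

Let $v=\nabla f_\Lambda(w)=\nabla f(w-\Lambda v)$. By convexity of $f_\Lambda$,
$$V(w)-V(x^+)\ge s\langle h-v,h\rangle+B_0-B_+.$$
Since $\|g-\beta h\|\le\|e\|$, (2.3) gives $B_f(w-\beta\lambda h,y)\le L\lambda^2\|e\|^2/2\le\theta^2B_0$. As $x^+=(1-\gamma)w+\gamma(w-\beta\lambda h)$, we obtain
$$B_+\le\big(1-\gamma(1-\theta^2)\big)B_0.$$
Monotonicity at $y$ and $w-\Lambda v$ says that $\langle h-v,\Lambda v-\lambda g\rangle\ge0$. Therefore
$$(\Lambda-\lambda)\langle h-v,h\rangle\ge\Lambda\|h-v\|^2+\lambda\langle h-v,e\rangle\ge-\frac{\lambda^2\|e\|^2}{4\Lambda}\ge-\frac{\lambda^2L}{2\Lambda}B_0.$$
For a large constant $\Lambda$, these inequalities yield $V(w)-V(x^+)\ge\gamma(1-\theta^2)B_0/2$. Since $B_+\le B_0$, the proof is complete. □

Define $M_k=\|\nabla f(x_k)\|+\|x_k-x_{k-1}\|+\|x_{k-1}-x_{k-2}\|$.

**Lemma 3.6.** *Let $f$ be convex and $L$-smooth, and suppose that $\lambda_jL\le\theta<1$. Let $X$ be the gradient flow of $f$ from $x_j$, and put $\tau_k=\sum_{i=j}^{k-1}s_i$. Then*

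$$M_k+\|x_k-X(\tau_k)\|\le CM_j\qquad(k\ge j). \tag{3.10}$$

*Proof.* On $[\tau_k,\tau_{k+1}]$, let $x(\tau)=w_k-(\tau-\tau_k)h_k$. Then
$$\frac12\frac{d}{d\tau}\|x-X\|^2=\langle\nabla f(X)-h_k,x-X\rangle=B_f(x,y_k)-B_f(x,X)-B_f(X,y_k).$$
This is at most $B_f(x,y_k)$, which is convex in $x$. Integrating and using (3.9), we get
$$\|x_{k+1}-X(\tau_{k+1})\|^2+V(x_{k+1})\le\|w_k-X(\tau_k)\|^2+V(w_k).$$

Put $Q_k=(\|x_k-X(\tau_k)\|^2+V(x_k))^{1/2}$. Since $\sqrt V$ is Lipschitz and $\|s_kh_k\|\le\sqrt{V(w_k)}$, both $Q_{k+1}$ and $\|x_{k+1}-x_k\|$ are at most $Q_k+C\|w_k-x_k\|$. Hence
$$N_k=\max\{Q_k,\|x_k-x_{k-1}\|,\|x_{k-1}-x_{k-2}\|\}$$
satisfies $N_{k+1}\le(1+C\nu_k)N_k$. Summability of $\nu_k$ and $N_j\le CM_j$ give (3.10). □

**Lemma 3.7.** *Let $f$ be convex and $L$-smooth, let $\lambda_0L<1$, and let $K$ be a power of two. If $\|z\|\le D$ and $\|\nabla f(z)\|\le1/K$, then $\|x_K\|\le C$ and $M_K\le C/K$.*

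*Proof.* We have $M_1\le LD+1$. By (3.10) with $j=1$ and (2.4), the quantities $M_k$, $\|x_k\|$ and $\|w_k\|$ are at most $C$ for $k\le K+1$. Smoothness and (3.8) give
$$f(x_{k+1})\le f(w_k)-(1-\gamma\lambda_kL/2)\,s_k\langle g_k,h_k\rangle\le f(w_k)-c\|g_k\|^2.$$

Fix $2\le j\le K/2$. For $k\ge j$, (3.10) gives $\|g_k\|\le CM_j$ and $\|w_k-x_k\|\le C\nu_kM_j$. Thus $f(w_k)\le f(x_k)+C\nu_kM_j^2$. Summing, we obtain
$$c\sum_{k=j}^{2j}\|g_k\|^2\le f(w_j)-f(w_{2j+1})+CM_j^2\le\|g_j\|\,\|w_j-w_{2j+1}\|+CM_j^2\le CM_j.$$
For $j+2\le k\le2j$, we also have
$$cM_{2j}\le M_k\le C\sum_{i=k-2}^k\big(\|g_i\|+\|w_i-x_i\|\big).$$
Squaring and summing gives $(j-1)M_{2j}^2\le CM_j$. Hence $(2jM_{2j})^2\le C\,jM_j$, and induction over powers of two bounds $KM_K$. □

**Theorem 3.1.** *Assume Conditions (i)–(iii) and $\lambda_0L<1$. Let $T=\lceil\log^2n\rceil$. For $n\ge C$, with probability at least $1-e^{-c\sqrt n}$,*

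$$F(x_T)-F(x^*)\le\frac C{\log^2n}. \tag{3.11}$$

*The same bound holds in expectation.*

*Proof.* By Remark 3.1, all $\lambda_k$ and $s_k$ lie in a fixed interval $[0,\bar s]$. They depend on the sample, so we treat all their possible values at once.

For $\pi=(\lambda_k,s_k)_{k<K}\in[0,\bar s]^{2K-2}$, run (3.6) with $f=F$ and these prescribed scalars. Call the resulting points $\bar w_k,\bar y_k,\bar x_k$. There is a constant $C_1\ge2$ such that changing each scalar, or perturbing each gradient, by at most $r$ moves these points by at most $C_1^Kr$. Let $K$ be the largest power of two with $C_1^K\le n^{1/8}$. Then $K\asymp\log n$.

Let $\bar X$ be the gradient flow of $F$ from $\bar x_K$. Let $\mathcal X$ consist of $x^*$ and all the points $\bar w_k$, $\bar y_k$, $\bar X(\tau)$, for all $\pi$, $k<K$ and $\tau\le\bar sT$. This set is deterministic. A grid of mesh $1/n$ in $(\pi,\tau)$ gives an $O(n^{-7/8})$-net of $\mathcal X$ with $\exp(O(\log^2n))$ points. By Lemma 2.2 and smoothness, with probability at least $1-e^{-c\sqrt n}$,

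$$\sup_{x\in\mathcal X}\|\nabla F_S(x)-\nabla F(x)\|\le n^{-1/4}. \tag{3.12}$$

Assume (3.12), and let $\pi$ be the scalars of the actual run. Then $\|x_K-\bar x_K\|\le n^{-1/8}$. Lemma 3.7 with $z=x^*$ gives $M_K\le C/K$ and $\|\bar x_K\|\le C$.

Let $X$ be the flow of $F_S$ from $x_K$, and let $\tau=\sum_{k=K}^{T-1}s_k\asymp T$. Monotonicity of $\nabla F_S$ and (3.12) give $\|X(\tau)-\bar X(\tau)\|\le n^{-1/8}+\tau n^{-1/4}$. Together with Lemma 3.6, this shows that $\|x_T-\bar X(\tau)\|\le C/K$. By (2.3) and (2.4),
$$F(x_T)-F(x^*)\le2\big(F(\bar X(\tau))-F(x^*)\big)+L\|x_T-\bar X(\tau)\|^2\le\frac CT+\frac C{K^2}.$$

This proves (3.11). For every sample, Lemma 2.4 gives $\|x_T\|\le CT$. The exceptional event therefore contributes at most $CTe^{-c\sqrt n}$ to the expectation. □

## 4. Examples

In both examples, $\zeta$ is uniform on $\{1,\dots,2n\}$ and $p\in\mathcal P_n$ is the empirical distribution of $S$. At least half of the values of $\zeta$ do not occur in $S$. We write $e_\zeta$ for the basis vectors of $\mathbb R^{2n}$ and take $v_p$ from Lemma 2.3.

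We construct the examples with initial stepsize one and a convenient starting point $x_{-1}=x_0=x_1$. The losses will be nonnegative, $4$-Lipschitz, and zero at the origin. For $r>0$, the change

$$\tilde\ell(x;\zeta)=\frac{r^2}{\lambda_0}\,\ell(x_1+x/r;\zeta) \tag{4.13}$$

turns the orbit into $r(x_k-x_1)$, which is the run from $0$ with initial stepsize $\lambda_0$. It multiplies the smoothness constant by $1/\lambda_0$, the Lipschitz constant by $r/\lambda_0$, and the risk by $r^2/\lambda_0$.

### 4.1. Failure at and above the threshold

The correction $s_kh_k$ depends on $h_k$ only through its direction. We make $h_1$ very small and let its direction identify the sample.

**Theorem 4.2.** *Let $\lambda_0L\ge1$. For every $n\ge C$, there is an admissible problem in dimension $O(n)$, whose losses are nonnegative and have a common zero, such that for every sample*
$$F(x)-\min F\ge c\qquad\text{for all }x\in\overline{\operatorname{conv}}\{x_k:k\ge1\}.$$

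*Proof.* Write $x=(t,u,\xi)\in\mathbb R\times\mathbb R^{2n}\times\mathbb R^d$, and start at $x_1=(1,0,0)$. Put $\varepsilon=n^{-3}$ and $a=(1+2\varepsilon^2)^{-1}$. For $p'\in\mathcal P_n$, define
$$A_{p'}(u,\xi)=\langle u,p'\rangle-\frac{a\varepsilon}2\|p'\|^2-\langle v_{p'},\xi\rangle.$$
Let $\Theta$ be the Moreau envelope, with parameter $4$, of $\varepsilon^2\max\{0,\max_{p'}A_{p'}\}$. Let $\mathcal C_\zeta$ be the convex cone generated by $\{v_{p'}:p'_\zeta>0\}$. Set

$$\ell(x;\zeta)=\chi_a(t-\varepsilon u_\zeta)+\Theta(u,\xi)+\chi_{1/4}(\operatorname{dist}(\xi,\mathcal C_\zeta)). \tag{4.14}$$

This loss is convex, nonnegative, $4$-Lipschitz and zero at the origin. It is $1$-smooth, because the last two terms together are $\frac12$-smooth in $(u,\xi)$, and $a(t-\varepsilon u_\zeta)^2\le t^2+u_\zeta^2/2$.

*The first iteration.* We have $g_1=a(1,-\varepsilon p,0)$ and $y_1=(2a\varepsilon^2,a\varepsilon p,0)$. At $y_1$,
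$$A_{p'}=\frac{a\varepsilon}2\big(\|p\|^2-\|p-p'\|^2\big).$$
Thus $A_p$ exceeds zero and every other $A_{p'}$ by at least $a\varepsilon/(2n^2)$. For large $n$, it remains the largest after a displacement of size $O(\varepsilon^2)$. By fact (2), $\nabla\Theta=\varepsilon^2(p,-v_p)$ at $y_1$. Hence
$$h_1=\varepsilon^2\big(2-\|p\|^2+O(\varepsilon),\ p+O(\varepsilon),\ -v_p\big).$$
It follows that
$$\rho:=\varepsilon^2s_1=\frac{\gamma(2-\|p\|^2)}{(2-\|p\|^2)^2+\|p\|^2+1}+O(\varepsilon)\in[\gamma/4,\gamma].$$
The $(u,\xi)$-part of $x_2-x_1$ is therefore $(-\rho p+O(\varepsilon),\rho v_p)$.

Also $\lambda_2=\mu+O(\varepsilon^2)\le(1+\mu)/2$. Lemma 3.6 with $j=2$, and (2.4) with $z=0$, show that all $x_k,w_k,y_k$ have norm at most $C$.

*Later iterations.* We claim that, for $k\ge2$, each of $x_k,w_k,y_k$ has the form

$$x_1+m(x_2-x_1)-\sum_\zeta m_\zeta(1,-\varepsilon e_\zeta,0),\qquad m\ge1,\quad m_\zeta\ge0. \tag{4.15}$$

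Consider such a point with norm at most $C$. Its $\xi$- and $t$-coordinates show that $m$ and $\sum m_\zeta$ are $O(1)$. Thus $u=-m\rho p+O(\varepsilon)$ and $\xi=m\rho v_p$, so $A_{p'}\le O(\varepsilon)-\rho/16<0$ for every $p'$.

For every $\zeta$ in the sample, the last two terms of (4.14) therefore vanish at this point, as do their gradients. So $\nabla F_S$ is a nonnegative combination of the vectors $(1,-\varepsilon e_\zeta,0)$. Since $s_k,\eta_k,\delta_k\ge0$, induction shows that every increment lies in the cone generated by $x_2-x_1$ and the negatives of these vectors. This proves (4.15).

*The risk.* Let $p_\zeta=0$. An element $\sum c_jv_{p_j}$ of $\mathcal C_\zeta$ has norm at least $\frac14\sum c_j$, and its inner product with $v_p$ is at most $\frac18\sum c_j$. Hence $\operatorname{dist}(Pv_p,\mathcal C_\zeta)\ge P/2$ for $P\ge0$.

Let $x$ be a convex combination of iterates with total weight $\vartheta$ on the indices $k\ge2$. If $\vartheta$ is below a suitable constant, then $\|x-x_1\|\le1/4$ and $F(x)\ge\chi_a(1/2)$. Otherwise $\xi=Pv_p$ with $P\ge\vartheta\gamma/4\ge c$, and $F(x)\ge\frac12\chi_{1/4}(P/2)$.

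Finally, apply (4.13) with $r=\min\{D,\lambda_0G/4\}$. The resulting smoothness constant is at most $1/\lambda_0\le L$. □

**Remark 4.2.** The trial point $y_1$ in this example has small risk. It is the optimal correction that moves the algorithm to a bad point. The next theorem covers the trial points too.

### 4.2. The logarithmic rate cannot be improved

Below the threshold, one step can magnify the dependence on the sample only by a bounded factor. We arrange for this to happen in order $\log n$ steps.

**Theorem 4.3.** *Let $\lambda_0>0$ be arbitrary. For every $n\ge C$, there is an admissible problem in dimension $O(n)$, whose losses are nonnegative and have a common zero, such that for every sample*
$$F(x)-\min F\ge\frac c{\log^2n}\qquad\text{for all }x\in\overline{\operatorname{conv}}\{x_k,w_k,y_k:k\ge1\}.$$

*Proof.* Put
$$L_0=\min\{\mu,\lambda_0L\},\qquad L_1=L_0/2,\qquad \kappa=L_1^2/2,\qquad a=(1-\mathrm i)L_1/2\in\mathbb C.$$
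Fix $\alpha\in(0,L_1/20]$ with $e^{6\alpha\gamma}\le1+\gamma^2\kappa^2$. We will fix a small $\omega>0$ and then take $n$ large. Until the last paragraph, $c$, $C$ and $O(\cdot)$ are independent of both $\omega$ and $n$. Choose $k_1\ge2$ with $\sum_{k\ge k_1}\nu_k\le\omega$, and put
$$k_2=k_1+\lceil6/\gamma\rceil,\qquad \varepsilon=\omega n^{-9/2}.$$

Write $x=(b,x^\perp)$, where $b=(t,z)\in\mathbb R^2$ is the *base* and $x^\perp=(u,q,\xi)\in\mathbb R^{2n}\times\mathbb R\times\mathbb C^d$. We use the real inner product on $\mathbb C^d$. Put $E(x)=e^{\alpha t}$ and
$$\varphi(b)=\chi_\alpha\Big(\frac1\alpha\log\frac{e^{-\alpha t}+1+e^{\alpha z}}3\Big).$$
The function $\varphi$ is convex, nonnegative, $1$-Lipschitz and $2\alpha$-smooth. It satisfies $\partial_t\varphi\le0\le\partial_z\varphi$, and it vanishes when $t\ge0\ge z$. For $t\le-3/\alpha$, we have $\varphi\ge1$ and

$$\nabla\varphi=\frac{(-1,\,Ee^{\alpha z})}{1+E+Ee^{\alpha z}},\qquad \nabla^2\varphi\succeq cE\,I\quad\text{if also }|z|\le2. \tag{4.16}$$

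Indeed, the Hessian is $\alpha$ times the covariance of the points $(-1,0),(0,0),(0,1)$ with weights proportional to $1,E,Ee^{\alpha z}$.

**Step 1: prescribed orbits.** Start at $x_1=((t_1,0),0)$, where $e^{\alpha t_1}=n^{-3}$. For each $p$, we prescribe vectors $g_k,h_k$ and generate points by (3.6), with $\lambda_k=1$ and $\beta_k$ from (3.7). Steps 4 and 5 will realize these vectors as gradients.

The base parts of $g_k$ and $h_k$ are $\nabla\varphi(b(w_k))$ and $\nabla\varphi(b(y_k))$, except that we add $(-\varepsilon,0)$ to the base part of $g_1$. Set
$$g_1^\perp=(-\varepsilon p,0,0),\qquad h_1^\perp=\big(\alpha\varepsilon p,\ q_p,\ -(\alpha\varepsilon/n)v_p\big),$$
where
$$q_p=\varepsilon\sqrt{1-(\alpha^2+\alpha/\beta_*)\|p\|^2},\qquad \beta_*=\frac{\langle b(g_1),b(h_1)\rangle}{\|b(h_1)\|^2+\varepsilon^2+\alpha^2\varepsilon^2/n^2}.$$
Substitution gives $\beta_1=\beta_*$ for every $p$; this is the purpose of the coordinate $q$. Note that $\beta_*\to1$ as $n\to\infty$.

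Write $\xi(x_k)=P_kv_p$, $\xi(w_k)=W_kv_p$ and $E_k=E(w_k)$. Call $k$ *active* if
$$k\ge k_2,\qquad E_k\le\omega,\qquad |W_k|\le\omega E_k^{3/2}.$$
For active $k$, set
$$g_k^\perp=(0,0,aW_kv_p),\qquad h_k^\perp=(0,0,\mathrm i\kappa W_kv_p).$$
For all other $k\ge2$, set $g_k^\perp=h_k^\perp=0$. Thus, for $k\ge2$,

$$P_{k+1}=(1-\mathrm is_k\kappa)W_k\ \text{ if $k$ is active},\qquad P_{k+1}=W_k\ \text{ otherwise}. \tag{4.17}$$

By induction, the bases and the scalars $s_k,P_k,W_k$ are independent of $p$. Call $y_1$, and the points $w_k,y_k$ with $k$ active, *special*.

**Step 2: the bases.** We show inductively that $s_k>0$ and that, along $x_1,w_1,x_2,w_2,\dots$, the coordinate $t$ is nondecreasing and $z$ is nonincreasing. At the first step and at active steps, (4.16) shows that $g_k$ and $h_k$ are both within $O(\omega)$ of $((-1,0),0)$, so $s_k>0$. At the other steps, (3.8) applies to $\varphi$. The monotonicity then follows from the signs of $\nabla\varphi$ and from $\eta_k,\delta_k\ge0$.

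By Lemma 2.4, all increments are $O(1)$. Once $t(w_k)\ge0$, the prescribed gradients vanish and only inertia remains. Hence $t\le C$ along the whole orbit.

Call $k$ *early* if $E_k\le2\omega$. For early $k$, we have $s_k=\gamma+O(\omega)$ and $t(w_{k+1})-t(w_k)\ge\gamma/2$. The sum of $E_k$ over early indices is therefore $O(\omega)$. By Lemma 2.4, the corresponding increments of $z$ are $O(E_k)$, so $z=O(\omega)$ at early points. Thus (4.16) gives

$$b(y_k)-b(w_k)\approx(1,-E_k),\qquad -b(h_k)\approx(1,-e^\alpha E_k), \tag{4.18}$$

with relative error $O(\omega)$ in each coordinate. If also $k\ge k_1$, then $t(w_{k+1})-t(w_k)=\gamma+O(\omega)$.

We claim that, for each special point $x^\circ$ and every other term $x$ of the list $w_1,y_1,w_2,y_2,\dots$,

$$\|b(x)-b(x^\circ)\|\ge cE(x^\circ). \tag{4.19}$$

The $t$-coordinates differ by at least $c$ in each of the following cases: the index of $x$ is not early; both points are $w$'s; both are $y$'s; the pair is $w_j,y_k$ with $j\le k$; or the pair is $w_j,y_k$ with $k<k_1$ and $j\ge k_2$.

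It remains to compare $w_j$ and $y_k$ for early $j>k$, where $k=1$ or $k\ge k_1$. Put $\Delta t=t(w_j)-t(w_k)$. Then
$$z(w_k)-z(w_j)\ge(1-O(\omega))\,e^\alpha E_k\,\Delta t.$$
For $k=1$, this follows from (4.18), because $w_j-w_1$ is a nonnegative combination of $-h_1,\dots,-h_{j-1}$. For $k\ge k_1$, it follows by summing increments, because each inertial term adds $O(\omega)$ to $t$ and does not increase $z$.

If $\Delta t\le e^{-\alpha/2}$, then $t(y_k)-t(w_j)\ge c$. Otherwise,
$$z(y_k)-z(w_j)\ge(e^{\alpha/2}-1-O(\omega))E_k\ge cE_k.$$
Values of $E$ at bases within distance one are comparable, so (4.19) follows.

**Step 3: amplification.** We have $P_2=s_1\alpha\varepsilon/n$. For $2\le k\le k_2$, the numbers $P_k,W_k$ are real, nondecreasing, and lie in $[P_2,CP_2]$ by Lemma 2.4. For $k\ge k_2$,

$$|W_k-P_k|\le4\nu_k|P_k|,\qquad |P_{k+1}|\ge|W_k|\ge(1-4\nu_k)|P_k|. \tag{4.20}$$

Indeed, these inequalities follow from (4.17) and the bound $\max\{|P_{k-1}|,|P_{k-2}|\}\le2|P_k|$, and they preserve that bound when $\omega$ is small.

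Let $K$ be the first index with $E_K>\omega$, and put $\rho_k=|W_k|E_k^{-3/2}$. For large $n$, Step 2 gives
$$E_K\le2\omega,\qquad K-k_2\ge\frac{3\log n}{2\alpha\gamma}-C_\omega,\qquad \frac{c_\omega}n\le\rho_{k_2}\le\omega,$$
where $c_\omega,C_\omega>0$ do not depend on $n$.

Let $k_2\le k<K$. By (4.17), (4.20) and the choice of $\alpha$, the ratio $\rho_{k+1}/\rho_k$ lies in $[e^{\alpha\gamma},2]$ if $\rho_k\le\omega$, and in $[1/2,1]$ otherwise. So $\rho_k$ exceeds $\omega$ within $(\log n)/(\alpha\gamma)+C_\omega$ steps, and then stays in $[\omega/2,2\omega]$ up to index $K$. Consequently,
$$R:=|W_K|\ge\omega^{5/2}/2.$$
No index $k\ge K$ is active. By (4.20),

$$|P_k|,|W_k|\le2R\ \text{ for all }k,\qquad |P_k-W_K|,|W_k-W_K|\le C\omega R\ \text{ for }k>K. \tag{4.21}$$

The coordinates $u,q$ stay $O(\varepsilon)$ by Lemma 2.4, and $|1-a|\le1$. Therefore

$$\|x^\perp\|\le C\omega\min\{1,E(x)\}^{3/2}\qquad\text{for every }x=w_k,y_k. \tag{4.22}$$

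**Step 4: one function for all samples.** Consider the origin and all the points $w_k,y_k$, for all $p$. Assign to each the value $\frac12\varphi(b)+\psi$ and the gradient $(\frac12\nabla\varphi(b),J)$. Here $\psi=\alpha\|u\|^2/2$ at $y_1$, and $\psi=0$ elsewhere. At special points, $J$ is the prescribed $g_k^\perp$ or $h_k^\perp$, and elsewhere $J=0$. At a special point, $\psi\le C\omega^2E^3$ and $\|J\|\le C\omega E^{3/2}$.

We verify (2.5) with constant $L_1$. By (2.3) for $\varphi$, its left side for a pair $x,x'$ is at least $\frac14B_\varphi(b,b')+Z$, where
$$Z=\psi-\psi'-\langle J',x^\perp-x'^\perp\rangle-\frac{\|J-J'\|^2}{2L_1}.$$
If neither point is special, then $Z=0$. Three cases remain.

*(a) Both points are $y_1$, for $p\ne p'$.* We have $|q_p-q_{p'}|\le3\alpha\varepsilon\|p-p'\|$ and $\|p-p'\|\ge1/n$. Hence $\|J-J'\|^2\le14\alpha^2\|u-u'\|^2$, and
$$Z\ge(\alpha/2-7\alpha^2/L_1)\|u-u'\|^2\ge0.$$

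*(b) Both points are $w_k$, or both are $y_k$, for the same active $k$.* The $\xi$-coordinate and its gradient have the form $Uv_p$ and $Yv_p$, where $(U,Y)=(W_k,aW_k)$ or $((1-a)W_k,\mathrm i\kappa W_k)$. In both cases, $\operatorname{Re}(Y\overline U)=|Y|^2/L_1$. Thus
$$Z=\big(\operatorname{Re}(Y\overline U)-|Y|^2/L_1\big)\big(1-\langle v_p,v_{p'}\rangle\big)=0.$$

*(c) Any other pair containing a special point.* Let $x^\circ$ be that point, choosing the one with larger $E$ if both are special, and put $E^\circ=E(x^\circ)$. The Hessian bound (4.16) on the unit disc about $b(x^\circ)$ gives
$$B_\varphi(b,b')\ge cE^\circ\min\{1,\|b-b'\|\}^2.$$
If $\|b-b'\|\le1$, then (4.19) and (4.22) give $B_\varphi\ge c(E^\circ)^3$ and $|Z|\le C\omega^2(E^\circ)^3$. If $\|b-b'\|>1$, which includes pairs containing the origin, then $B_\varphi\ge cE^\circ$ and $|Z|\le C\omega^2(E^\circ)^{3/2}$. For small $\omega$, (2.5) holds in both situations.

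Lemma 2.1 now gives a convex, $1$-Lipschitz, $L_1$-smooth interpolant $\Psi$, which does not depend on the sample. Its value and gradient vanish at the origin, so $\Psi\ge0$.

**Step 5: the losses.** Let $\mathcal C_\zeta=\operatorname{conv}\{Pv_{p'}:P\in\mathbb C,\ |P|\le2R,\ p'_\zeta>0\}$, and define
$$\ell(x;\zeta)=\tfrac12\varphi(b)+\Psi(x)+\chi_\alpha(\varepsilon/\alpha+t_1-t-u_\zeta)+\chi_\alpha(\operatorname{dist}(\xi,\mathcal C_\zeta)).$$
This loss is convex, nonnegative, $4$-Lipschitz and zero at the origin. Its smoothness constant is at most $L_1+4\alpha\le L_0\le\mu$, so the stepsize remains one.

The sample average of the third term supplies the extra part of $g_1$. That term vanishes at $y_1$ and at all later points, where $t-t_1\ge\min\{\gamma,1\}/2$ and $u=O(\varepsilon)$. By (4.21), the fourth term vanishes along the orbit for every $\zeta$ in the sample. Hence the algorithm follows exactly the orbit prescribed in Step 1.

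Let $x$ be a convex combination of the points $x_k,w_k,y_k$, with total weight $\vartheta$ on the indices $k\le K$. If $\vartheta\ge1/10$, then
$$t(x)\le\frac{\log(2\omega)}{10\alpha}+C\le-\frac3\alpha$$
for small $\omega$, so $F(x)\ge1/2$.

If $\vartheta<1/10$, then (4.21) gives $\xi(x)=Pv_p$ with $|P|\ge R/2$. For $p_\zeta=0$, the orthogonal projection of $\mathcal C_\zeta$ onto $\mathbb Cv_p$ lies in the disc of radius $R/4$. Hence $F(x)\ge\frac12\chi_\alpha(R/4)$.

With $\omega$ now fixed, $F(x)$ is bounded below by a positive constant independent of $n$. Apply (4.13) with $r=D/|t_1|=\alpha D/(3\log n)$. For large $n$, the resulting problem is admissible and its excess risk is at least $c/\log^2n$. □

## 5. Applications

### 5.1. Convex minimization problem

The lemmas of Section 3 also give a rate for the last iterate.

**Corollary 5.1.** *Let $f$ be convex and $L$-smooth with a minimizer of norm at most $D$, and let $\lambda_0L<1$. Then Algorithm 3.1 satisfies $\|\nabla f(x_k)\|\le C/k$. Moreover, all iterates after $x_j$ lie within $C/j$ of the gradient flow curve starting at $x_j$.*

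*Proof.* Apply Lemma 3.7 with $z$ a minimizer, and then Lemma 3.6. □

### 5.2. Learning from data

Define the worst-case excess risk under ideal early stopping by
$$\mathcal R_n=\sup\ \mathbb E\Big[\inf_{k\ge1}F(x_k)-\min F\Big],$$
where the supremum runs over admissible problems in all dimensions.

**Corollary 5.2.** *For every fixed choice of the parameters of Algorithm 3.1, as $n\to\infty$,*

$$\mathcal R_n\asymp\begin{cases}1/\log^2n,&\lambda_0L<1,\\[2pt] 1,&\lambda_0L\ge1.\end{cases} \tag{5.23}$$

*Proof.* Combine Theorems 3.1, 4.2 and 4.3 with $F(x_1)-\min F\le LD^2/2$. □

For small $\epsilon$, the sample size beyond which excess risk $\epsilon$ is guaranteed is therefore $\exp(\Theta(\epsilon^{-1/2}))$ below the threshold. At or above the threshold, no such sample size exists. In both examples the training loss tends to zero, by the convergence theorem of [15]. The lower bounds hold for all iterates simultaneously, so choosing an iterate with a validation set does not avoid them.

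These are worst-case statements in growing dimension. They do not contradict the experiment in [15], which uses an $\ell_1$-regularized least squares model with forty weights.

## 6. Conclusions

On smooth, Lipschitz, convex losses without a regularizer, the contraction algorithm with two inertial extrapolations learns uniformly in the dimension exactly when $\lambda_0L<1$. The Lipschitz constant, which its stepsize rule removes from the convergence theory, is thus still needed for generalization. Below the threshold, the optimally stopped excess risk has exact order $1/\log^2n$, for every relaxation parameter and all nonnegative summable inertial sequences. We have not determined the corresponding upper bound when a nonsmooth regularizer is present.

## References

[1] Amir, I.; Koren, T.; Livni, R. SGD generalizes better than GD (and regularization doesn't help). *Proc. COLT*, 2021.

[2] Attia, A.; Koren, T. Algorithmic instabilities of accelerated gradient descent. *Proc. NeurIPS*, 2021; arXiv:2102.02167.

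[3] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[4] Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[5] Burla, T.; Livni, R. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.

[6] Feldman, V. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *Proc. NeurIPS*, 2016.

[7] Gorbunov, E.; Loizou, N.; Gidel, G. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. *Proc. AISTATS*, 2022; arXiv:2110.04261.

[8] Hardt, M.; Recht, B.; Singer, Y. Train faster, generalize better: stability of stochastic gradient descent. *Proc. ICML*, 2016.

[9] He, B. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.* **35** (1997), 69–76.

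[10] Hieu, D. V.; Anh, P. K.; Muu, L. D. Modified forward-backward splitting method for variational inclusions. *4OR* **19** (2021), 127–151.

[11] Livni, R. The sample complexity of gradient descent in stochastic convex optimization. *Proc. NeurIPS*, 2024.

[12] McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, Cambridge Univ. Press, 1989, 148–188.

[13] Nochetto, R. H.; Savaré, G.; Verdi, C. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.* **53** (2000), 525–589.

[14] Schliserman, M.; Sherman, U.; Koren, T. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

[15] Suantai, S.; Cholamjiak, P.; Inkrong, P.; Kesornprom, S. A fast contraction algorithm using two inertial extrapolations for variational inclusion problem and data classification. *Carpathian J. Math.* **40** (2024), no. 3, 737–752.

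[16] Taylor, A. B.; Hendrickx, J. M.; Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161** (2017), 307–345.

[17] Zhang, C.; Wang, Y. Proximal algorithm for solving monotone variational inclusion. *Optimization* **67** (2018), no. 8, 1197–1209.

[18] Zhang, L.; Yang, J.; Karbasi, A.; He, N. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. *Proc. NeurIPS*, 2023; arXiv:2310.17759.
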